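# Product memories in modern Hopfield networks with clipped or quantized couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which states, besides the stored patterns, are retrieved by a network of $N$ Ising spins whose Hebbian $n$-spin couplings, built from $K$ random patterns, are rounded to a few levels. Rounding stores new memories: up to a global sign, they are spin-by-spin products of an odd number of patterns. For fixed $n\ge2$ and $K$ at least a power of $N$, we determine the asymptotic one-step retrieval accuracy of each product and its probability of perfect retrieval. With noise-free clipping, products of a fixed odd order $r$ have a sharp capacity of order $(N^{n-1}/\ln N)^{1/r}$. We also bound the energy uniformly over all states in terms of the products. Finally, we consider odd $L$-level rules that keep a fixed fraction of the Hebbian signal and have additive noise $o(\sqrt K)$. At $K=N^a$, $0<a<n-1$, every such rule retrieves products if $(2L-1)a<n-1$, while a rule built from Gauss–Hermite quadrature suppresses them if $(2L-1)a>n-1$. In this sense, storing fewer patterns requires more synaptic levels.

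## 1 Introduction

The Hopfield network [1] stores binary patterns as stable states of a spin system with Hebbian couplings. Replacing pair interactions by $n$-spin interactions raises its capacity to order $N^{n-1}$ [2, 3]. Both models also have stable states that were never stored. The familiar ones are mixtures, which overlap with several patterns at once [4, 5].

Couplings of limited precision have been studied since the 1980s. For $n=2$, McEliece et al. [6] and Sompolinsky [7] examined clipping, in which only the sign of each coupling is kept. In their analyses it acts as extra noise and lowers the squared signal-to-noise ratio by a factor $2/\pi$. Bhattacharjee and Martin [8] obtained the same factor for every $n$, including noisy and deleted couplings. Their estimate neglects correlations between clipped couplings, and they left rules with more than two values untreated.

A different description is due to van Hemmen, Kühn and collaborators [9, 10]. For pair interactions and a fixed number of patterns, they diagonalized nonlinear couplings in a basis of products of patterns. That expansion, the product states, and the weights of the sign function are not new here. At extensive load the higher products are usually absorbed into a Gaussian noise, both in [11] and in recent work on bounded synapses [12]. Products also occur in the thresholded networks of Lucas and Krotov [13], where they are ground states when only couplings on which all patterns agree are kept.

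In this paper we ask at what load a rounded $n$-spin network stops retrieving products, and how many synaptic levels are needed to prevent it from retrieving them. The simplest instance of the effect is the identity
$$\operatorname{sgn}(a+b+c)=\tfrac12(a+b+c-abc),\qquad a,b,c\in\{\pm1\}.$$
We show that it persists when $K$ grows as a power of $N$. Each fixed odd order of product then has its own sharp capacity in the noise-free clipped network. The first order gives a proof of the clipped estimate of [8], for symmetric Gaussian noise of variance $O(K)$. We also determine the number of levels that removes the higher orders, among odd rules with small noise and a nonvanishing signal.

Section 2 defines the model and section 3 the notion of retrieval. Section 4 gives the results for general rules, clipped couplings, the energy landscape and multilevel rules. Section 5 discusses their scope. The two longer proofs are in the appendices.

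## 2 Definition of the network with quantized couplings

Fix $n\ge2$. The pattern components $\xi_i^\mu$, $i\le N$, $\mu\le K$, are independent uniform signs. Write $x_i=(\xi_i^1,\dots,\xi_i^K)$. A set as a subscript denotes a product over that set, taken coordinatewise for vectors. With $W(x)=\sum_\mu x^\mu$, the Hebbian coupling on an $n$-set $S$ is $W(x_S)$. We replace it by
$$J_S=P_S\,q\big(W(x_S)+\eta_S\big).\tag{1}$$

Here $q:\mathbb R\to[-1,1]$ is an *$L$-level quantizer*: an odd function that is constant on each interval left after removing at most $L-1$ thresholds. The $\eta_S$ are i.i.d. and symmetric. The $P_S\in[-1,1]$ are i.i.d., with mean $\mu_P>0$ and second moment $\mu_{P^2}$. Patterns and noises are independent. The function $q$ and the noise laws may depend on $N$ and $K$, while $L$ is fixed. Clipping is the case $q=\operatorname{sgn}$, $L=2$, with $\operatorname{sgn}0=0$.

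The Hamiltonian is $-N^{1-n}\mathcal E(\sigma)$, where $\mathcal E(\sigma)=\sum_SJ_S\sigma_S$. One synchronous update is
$$(\mathbf T\sigma)_i=\operatorname{sgn}\sum_{U}J_{U\cup\{i\}}\sigma_U,$$
where $U$ runs over the $D=\binom{N-1}{n-1}$ sets of $n-1$ spins other than $i$.

For $A\subseteq[K]$ let $\chi_A(x)=\prod_{\mu\in A}x^\mu$. The *product state* $\xi^A$ has components $\chi_A(x_i)$, and its *order* is $|A|$. Put $f(w)=\mu_P\,\mathbb E q(w+\eta)$ and $g(x)=f(W(x))$. The function $f$ is odd, is bounded by 1, and has total variation at most $4L$. As in [9], expand $g=\sum_Ac_{|A|}\chi_A$. Then
$$\mathbb E[J_S\mid\text{patterns}]=\sum_Ac_{|A|}\,\xi^A_S,\qquad \sum_r\binom Kr c_r^2\le v:=\mathbb EJ_S^2\le1.\tag{2}$$
The weights $c_r$ vanish for even $r$. For the unrounded Hebb rule they would vanish for every $r\ne1$.

The overlap of two different products is an average of $N$ independent signs. In any prescribed family of polynomially many products, all overlaps are therefore $O(\sqrt{\ln N/N})$ with probability tending to one. In particular, products are not mixtures.

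## 3 Retrieval of product states

We use the protocol of [8]. Fix $0\le\delta<1/2$, and flip each spin of $\xi^A$ independently with probability $\delta$. This gives a cue with components $s_i\xi^A_i$. Let $r=|A|\ge1$, and let $\varsigma$ be the sign of $c_r$, with $\varsigma=1$ if $c_r=0$. The aligned field is
$$X_i=\varsigma\,\xi_i^A\sum_UJ_{U\cup\{i\}}\,s_U\,\xi_U^A .$$

We say that $\xi^A$ is *perfectly retrieved* if $X_i>0$ for all $i$. The *accuracy* $m_A=N^{-1}\sum_i\operatorname{sgn}X_i$ is the overlap of the updated cue with $\varsigma\xi^A$.

At $\delta=0$, perfect retrieval makes $\varsigma\xi^A$ a fixed point and a strict local energy minimum, provided $n$ is odd or $c_r>0$. For even $n$ and $c_r<0$ it gives the two-cycle $\xi^A\leftrightarrow-\xi^A$.

Throughout, $\ell=\ln N$, and $G$ is a standard Gaussian with density $\varphi$ and distribution function $\Phi$. The relevant signal-to-noise ratio is
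$$z_r=(1-2\delta)^{n-1}|c_r|\sqrt{D/v}.$$

## 4 Retrieval accuracy and capacity

**Theorem 1.** *Fix $\varepsilon>0$, and suppose that $K\ge N^\varepsilon$ and $v\ge\varepsilon$. The following hold as $N\to\infty$, uniformly in the rule (1) and in the nonempty set $A$, with $r=|A|$.*

*(a) $\mathbb E\,|m_A-\operatorname{erf}(z_r/\sqrt2)|\to0$.*

*(b) The probability that $\xi^A$ is perfectly retrieved is $\exp[-N\Phi(-z_r)]+o(1)$.*

*(c) If $z_r^2\ge(2+\varepsilon)\ln\big[N\binom Kr\big]$, then with probability tending to one all products of order $r$ are perfectly retrieved.*

A cruder statement needs no condition on $K$ or $v$.

**Proposition 2.** *With probability tending to one, every $\xi^A$ with $c_{|A|}^2D\ge\ell^{2n}$ is perfectly retrieved.*

Both are proved in appendix A. To apply them we need the weights. Let $\mathrm{He}_r$ denote the monic Hermite polynomials.

**Lemma 3.** *For fixed $r\ge1$ and $K\to\infty$, uniformly over $L$-level rules,*
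$$K^{r/2}c_r=\mathbb E\big[\mathrm{He}_r(G)f(\sqrt KG)\big]+o(1).\tag{3}$$
*If $\eta/\sqrt K\to0$ in probability and $q$ jumps by $a_j$ at $\sqrt K\,t_j$, then, uniformly in $q$,*
$$K^{r/2}c_r=\mu_P\sum_ja_j\varphi(t_j)\,\mathrm{He}_{r-1}(t_j)+o(1).\tag{4}$$

*Proof.* Let $e_r=\sum_{|A|=r}\chi_A$, so that $\binom Krc_r=\mathbb E[f(W)e_r]$. The recurrence
$$We_r=(r+1)e_{r+1}+(K-r+1)e_{r-1}$$
shows that $r!K^{-r/2}e_r$ is a polynomial in $W/\sqrt K$ whose coefficients tend to those of $\mathrm{He}_r$. On a bounded interval, $\mathrm{He}_r(t)f(\sqrt Kt)$ has uniformly bounded variation, so the Berry–Esseen theorem lets us replace $W/\sqrt K$ by $G$ there. Bounded moments control the tails. This proves (3).

The values $q(\sqrt KG+\eta)$ and $q(\sqrt KG)$ differ only if $G$ is within $|\eta|/\sqrt K$ of some $t_j$. This event has probability $o(1)$. Equation (4) now follows from $\int_t^\infty\mathrm{He}_r\,\varphi=\varphi(t)\mathrm{He}_{r-1}(t)$. ∎

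### 4.1 Clipped couplings

Let $q=\operatorname{sgn}$, let the law of $P$ be fixed, and let $\eta$ be a centered Gaussian with variance $\mu_{\eta^2}=O(K)$, possibly zero. For standard Gaussians $G,G'$ with correlation $\rho$, we have $\mathbb E[\mathrm{He}_r(G)\mid G']=\rho^r\mathrm{He}_r(G')$. Equation (3) therefore gives, for fixed odd $r$,
$$c_r\sim(-1)^{(r-1)/2}\mu_P\sqrt{2/\pi}\;(r-2)!!\;(K+\mu_{\eta^2})^{-r/2},$$
with $(-1)!!=1$. Since $v\to\mu_{P^2}$,
$$z_r^2\sim\frac2\pi\,[(r-2)!!]^2\,(1-2\delta)^{2(n-1)}\,\frac{\mu_P^2}{\mu_{P^2}}\,\frac{D}{(K+\mu_{\eta^2})^r}.\tag{5}$$

For $r=1$ and $K\ge N^\varepsilon$, Theorem 1(a) and (5) prove the clipped accuracy formula of [8] without neglecting any correlations. For general $r$, Theorem 1(b) places the transition at $z_r^2=2\ln N$.

**Corollary 4.** *Suppose also that $\eta=0$. Fix an odd $r$ and $\varepsilon>0$, and set*
$$K_1=\frac{(1-2\delta)^{2(n-1)}\mu_P^2\,D}{\pi\mu_{P^2}\ln N},\qquad K_r=\big([(r-2)!!]^2K_1\big)^{1/r}.$$
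*A given product of order $r$ is perfectly retrieved with probability tending to one if $N^\varepsilon\le K\le(1-\varepsilon)K_r$. The probability tends to zero if $K\ge(1+\varepsilon)K_r$.*

For example, just below $K=K_1^{1/3}$ the network retrieves close to $K_1/6$ triple products. This is a sixth of its entire capacity for genuine patterns.

Products of very high order matter too. For $\eta=0$, $K=2h+1$ and $r=2k+1$, the weights are the Fourier coefficients of the majority function [14, Theorem 5.19]:
$$c_r=(-1)^k\,c_1\binom hk\Big/\binom{2h}{2k},\qquad c_1=\mu_P\,4^{-h}\binom{2h}h .\tag{6}$$
Thus $|c_r|=|c_{K+1-r}|$, and the product of all the patterns has the same absolute weight as a single pattern. This coincidence reflects an exact symmetry.

**Proposition 5.** *Let $q=\operatorname{sgn}$, $\eta=0$ and $K\ge3$ be odd. Suppose that $n$ is odd or $K\equiv1\pmod4$, and put $\xi^0=(-1)^{(K-1)/2}\xi^{[K]}$. Then $\xi^0,\dots,\xi^K$ are exchangeable, and any $K$ of them produce the same couplings.*

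*Proof.* Fix $S$ and let $W=W(x_S)$. The parity assumption gives
$$\xi^0_S=(-1)^{(K-1)/2}\prod_{\mu\ge1}\xi_S^\mu=(-1)^{(W-1)/2}\equiv W\pmod4.$$
Hence $W+\xi_S^0\equiv2\pmod 4$. This number is nonzero and has the sign of $W$, so $J_S=P_S\operatorname{sgn}\sum_{\mu=0}^K\xi_S^\mu$.

At each site the $K+1$ components are uniform subject to having product $(-1)^{(K-1)/2}$. They are thus exchangeable, and each is the signed product of the other $K$. The formula for $J_S$ therefore holds whichever state is omitted. ∎

Consequently, an observer given the couplings and these $K+1$ states in random order can do no better than guess which one was never stored.

**Corollary 6.** *Let $q=\operatorname{sgn}$, $\eta=0$, $P=1$, and let $K=N^{o(1)}$ be odd. With probability tending to one, at least $N^{-o(1)}\min(2^K,N^{n-1})$ distinct product states are fixed points and are perfectly retrieved from their cues.*

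*Proof.* Vandermonde's identity and log-concavity give $\binom{2h}{2k}\le(h+1)\binom hk^2$. Together with $c_1^2\ge1/(2K)$ and (6), this yields
$$c_r^2\ge\frac1{2K^2\binom Kr}\qquad(r\text{ odd}).$$
Proposition 2 therefore covers every odd $r$ with $\binom Kr\le B:=D/(2K^2\ell^{2n})$.

For $r=1,5,9,\dots$ we have $c_r>0$. Along this sequence the first value of $\binom Kr$ is below $B$, successive values grow by a factor at most $K^4$, and the largest is at least $2^K(K+1)^{-O(1)}$. One of them therefore lies between $(K+1)^{-O(1)}\min(2^K,B)$ and $B$. The corresponding states are distinct by the overlap bound of section 2. ∎

So about $(n-1)\log_2N$ patterns already create $N^{n-1-o(1)}$ nearly orthogonal fixed points.

### 4.2 The energy landscape

The results so far test one state at a time. The next one controls all $2^N$ states together. Let $\mathcal E_A(\sigma)=\sum_S\xi_S^A\sigma_S$ be the Hebbian term that stores $\xi^A$.

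**Theorem 7.** *Let $\mathcal A$ be a deterministic family of subsets of $[K]$, and let $\lambda=\max_{A\notin\mathcal A}|c_{|A|}|$, with $\lambda=0$ if no set is omitted. For every rule (1), every $K$ and every $N\ge n$,*
$$\lambda\binom Nn\le\mathbb E\max_\sigma\Big|\mathcal E(\sigma)-\sum_{A\in\mathcal A}c_{|A|}\mathcal E_A(\sigma)\Big|\le C_n\big(\lambda N^n+N^{(n+1)/2}\big).$$

The proof is in appendix B. The term $N^{(n+1)/2}$ is the ground-state scale of an $n$-spin glass with independent unit couplings. Up to this scale, the rounded network is a weighted Hebbian network storing the products whose absolute weights exceed $N^{-(n-1)/2}$.

As an example, take the setting of Proposition 5 with $P=1$, and let $\mathcal A$ consist of the singletons and $[K]$. Equation (2) gives $\lambda=O(K^{-3/2})$. For $1\ll K\ll N^{n-1}$ the error is then $o(c_1N^n)$, which is small compared with the depth of a memory. To leading order the landscape is that of $K+1$ Hebbian patterns.

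### 4.3 Quantizers with more levels

The condition $c_1\ge\gamma/\sqrt K$ below says that the rule keeps a fixed fraction of the Hebbian signal. By (2) it implies $v\ge\gamma^2$.

**Theorem 8.** *Fix $L\ge2$.*

*(a) For each $\gamma>0$ there is $\kappa>0$ with the following property. For any sequence of $L$-level rules with $c_1\ge\gamma/\sqrt K$ and $\eta/\sqrt K\to0$ in probability, and all large $K$, some odd $r$ with $3\le r\le2L-1$ satisfies $|c_r|\ge\kappa K^{-r/2}$.*

*(b) Take $P=1$ and centered Gaussian noise of variance $\sqrt K$. For large $K$ there are nondecreasing $L$-level quantizers for which $\sqrt Kc_1$ is a positive constant and*
$$\max_{r\ge2}|c_r|=O\big(K^{-(2L-1)/2}\big).$$
*Their thresholds, divided by $\sqrt K$, tend to the zeros of $\mathrm{He}_{L-1}$.*

*Proof.* Put $M=L-1$.

(a) Add jumps of size zero, if necessary, so that there are $M$ thresholds. Let $\nu=\mu_P\sum_ja_j\varphi(t_j)\delta_{t_j}$. By (4),
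$$\int\mathrm{He}_{r-1}\,d\nu=K^{r/2}c_r+o(1)\qquad(1\le r\le 2M+1).$$
Consider the polynomial
$$\Pi(t)=\prod_{j=1}^M\frac{(t-t_j)^2}{1+t_j^2}=\sum_{k=0}^{2M}b_k\mathrm{He}_k(t).$$
Each factor has the form $(t\cos\alpha-\sin\alpha)^2$. So $\Pi$ lies in a compact set of nonzero, nonnegative polynomials. It follows that $|b_k|\le C$ and $b_0=\mathbb E\Pi(G)\ge1/C$, where $C$ depends only on $L$.

Since $\Pi$ vanishes on the support of $\nu$, we have $\sum_kb_k\int\mathrm{He}_k\,d\nu=0$. Therefore
$$\gamma/C\le C\sum_{r=2}^{2M+1}K^{r/2}|c_r|+o(1).$$
The even weights vanish, and (a) follows.

(b) We use Gauss–Hermite quadrature [15]. The zeros $t_j^*$ of $\mathrm{He}_M$ carry positive symmetric weights $\omega_j^*$ such that $\sum_j\omega_j^*p(t_j^*)=\mathbb Ep(G)$ whenever $\deg p\le2M-1$.

Symmetric configurations $(t_j,\omega_j)$ near this one have $M$ free parameters. For each of them set
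$$q(w)=\frac\theta2\sum_j\frac{\omega_j}{\varphi(t_j)}\operatorname{sgn}(w-\sqrt K\,t_j),$$
where $\theta>0$ is a fixed constant small enough that $|q|\le1$. This $q$ is odd and nondecreasing.

Let $\Psi_K$ map the parameters to $(K^{r/2}c_r/\theta)_{r=1,3,\dots,2M-1}\in\mathbb R^M$. It is continuous because $\eta$ has a density. By (4) it converges uniformly to
$$\Psi=\Big(\sum_j\omega_j\mathrm{He}_{r-1}(t_j)\Big)_{r=1,3,\dots,2M-1}.$$
At the Gauss configuration, $\Psi=(1,0,\dots,0)$.

The derivative of $\Psi$ is invertible there. Indeed, a symmetric variation $(\dot t,\dot\omega)$ in its kernel defines the functional
$$p\mapsto\sum_j\big[\dot\omega_j\,p(t_j^*)+\omega_j^*\,\dot t_j\,p'(t_j^*)\big].$$
This functional vanishes on even polynomials of degree at most $2M-2$, and on odd polynomials by symmetry. Hermite interpolation then forces $\dot t=\dot\omega=0$.

Write $u$ for the parameters and $u^*$ for the Gauss configuration. Apply Brouwer's theorem to $u\mapsto u-\Psi'(u^*)^{-1}[\Psi_K(u)-\Psi(u^*)]$ on small balls around $u^*$. For large $K$ this gives solutions of $\Psi_K=(1,0,\dots,0)$ that tend to $u^*$. For these solutions, $c_1=\theta/\sqrt K$ and $c_r=0$ for $2\le r\le2M$.

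For $2M+1\le r\le K-2M-1$, equation (2) gives $|c_r|\le\binom K{2M+1}^{-1/2}$.

For the remaining $r$, let $\nabla f(w)=[f(w+1)-f(w-1)]/2$. Averaging over the first $r$ coordinates gives $c_r=\mathbb E(\nabla^rf)(x^{r+1}+\dots+x^K)$. The operator $\nabla$ commutes with differentiation and satisfies $\|\nabla f\|_\infty\le\min(\|f\|_\infty,\|f'\|_\infty)$. Here $r\ge4M+2$ for large $K$, and $f$ is a bounded function smoothed by a Gaussian of width $K^{1/4}$. Hence
$$|c_r|\le\|f^{(4M+2)}\|_\infty=O\big(K^{-(2M+1)/2}\big).\qquad∎$$

Combining Theorem 8 with Theorem 1(a), Proposition 2 and Theorem 7 gives the number of levels required.

**Corollary 9.** *Let $K=N^{a+o(1)}$ with $0<a<n-1$.*

*(i) Suppose $(2L-1)a<n-1$. For every rule in Theorem 8(a) there is an order $3\le r\le2L-1$ such that, with probability tending to one, all $\binom Kr$ products of that order are perfectly retrieved.*

*(ii) Suppose $(2L-1)a>n-1$. The rule in Theorem 8(b) perfectly retrieves all the stored patterns with probability tending to one. Moreover,*
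$$\max_{|A|\ge2}\mathbb E|m_A|\to0,\qquad \mathbb E\max_\sigma\Big|\mathcal E(\sigma)-c_1\sum_\mu\mathcal E_{\{\mu\}}(\sigma)\Big|=O(N^{(n+1)/2}).$$

For $L=3$ the limiting rule is simple: delete the couplings smaller in magnitude than one standard deviation $\sqrt K$, and clip the rest. It keeps about 32% of the couplings. Its squared signal-to-noise ratio, relative to the Hebb rule, is $Kc_1^2/v\to2\varphi(1)^2/\Phi(-1)\approx0.74$, compared with $2/\pi\approx0.64$ for clipping.

## 5 Discussion and outlook

The factor $2/\pi$ correctly describes retrieval of the stored patterns. It does not capture the other effect of clipping, which is to write products into the couplings. At low load the retrieved products greatly outnumber the patterns, and they too are recovered from any fixed random error rate below one half.

The noise restriction in Theorem 8(a) and its signal condition cannot simply be discarded. Clipping with $\eta$ uniform on $[-K,K]$ makes $g$ exactly linear and removes every product. The cost is a reduction of $c_1$ from order $K^{-1/2}$ to $K^{-1}$.

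The retrieval results concern one synchronous update from a randomly corrupted cue. They do not classify all fixed points, and Corollary 9 leaves out the boundary $(2L-1)a=n-1$. Worst-case basins of the products, and their lifetimes at positive temperature, remain to be studied.

## Appendix A Details of the retrieval estimates

We say that an event is *overwhelming* if it fails with probability $O(e^{-c\ell^2})$ for some $c>0$. Constants may depend on $n,L,\delta,\varepsilon$ and on the fixed integer $k$ below. We repeatedly use Markov's inequality in the form $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}$, with $p=\ell^2$.

### A.1 A moment bound

Write $\omega_S=(P_S,\eta_S)$.

**Lemma 10.** *Let $\psi(x,\omega)$ be bounded and have mean zero when $x$ is uniform and $\omega$ is independent of $x$. Let the $\omega_U$ be independent copies of $\omega$, indexed by sets of size $d\ge1$. For fixed $y\in\{\pm1\}^K$, real $a_U$ and $p\ge2$,*
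$$\Big\|\sum_Ua_U\psi(yx_U,\omega_U)\Big\|_p\le p^{d/2}\Big(\sum_Ua_U^2\Big)^{1/2}\|\psi\|_p .$$

*Proof.* Group the terms by $j=\max U$. Since $x_j$ makes $yx_U$ uniform given the earlier variables, the groups $\Delta_j$ are martingale differences. Such differences satisfy $\|\sum\Delta_j\|_p^2\le(p-1)\sum\|\Delta_j\|_p^2$ [16]. This proves the case $d=1$. For $d>1$, condition on $x_j$ and apply induction to $\Delta_j$, with $yx_j$ in place of $y$. ∎

From now on take
$$\psi(x,\omega)=\varsigma\chi_A(x)\,Pq(W(x)+\eta)-|c_r|.$$
It has mean zero, variance $v-c_r^2$, and absolute value at most 2. The field decomposes as
$$X_i=|c_r|\sum_Us_U+\sqrt{vD}\,Y_i,\qquad Y_i=\frac1{\sqrt{vD}}\sum_Us_U\,\psi(x_ix_U,\omega_{U\cup\{i\}}).$$
Changing one $s_j$ changes $\sum_Us_U$ by $O(D/N)$. By the bounded differences inequality, it is overwhelming that, for all $i$,
$$\sum_Us_U=(1-2\delta)^{n-1}D\,\big[1+O(\ell/\sqrt N)\big].\tag{7}$$

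*Proof of Proposition 2.* By Lemma 10, it is overwhelming that $\sqrt{vD}\,|Y_i|\le2e\ell^{n-1}\sqrt D$. By (7) and the hypothesis, the signal is at least a constant times $\ell^n\sqrt D$. By (2), at most $D$ sets $A$ satisfy the hypothesis. A union bound over these sets and over $i$ completes the proof. ∎

### A.2 Joint tails of the fields

**Lemma 11.** *Under the assumptions of Theorem 1, fix $k\ge1$. Uniformly in $A$, in $s$, in distinct spins $i_1,\dots,i_k$, and in $0\le t\le3\sqrt{n\ell}$,*
$$\mathbb P(Y_{i_1}\le-t,\dots,Y_{i_k}\le-t\mid s)=(1+o(1))\,\Phi(-t)^k .$$
*The same holds with strict inequalities.*

*Proof.* We condition on $s$ throughout, and may assume $\varepsilon\le1$.

**Step 1: correlations between couplings.** Let $\Gamma(y)=\mathbb E_x\,g(x)g(xy)$. Let $W_+$ and $W_-$ be the sums of the coordinates of $x$ on which $y$ equals $+1$ and $-1$, respectively. Then
$$\Gamma(y)=\mathbb E\,f(W_++W_-)f(W_+-W_-).$$
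If $W_-$ were an independent copy of $W_+$, this would vanish, by exchanging the two variables and using that $f$ is odd.

As a function of $W_-$, the integrand has variation at most $8L$. Thus $|\Gamma(y)|$ is at most $8L$ times the Kolmogorov distance between the laws of $W_+$ and $W_-$. Their variances differ by $W(y)$. If $|W(y)|\le K/2$, the Berry–Esseen theorem gives
$$|\Gamma(y)|\le C\big(K^{-1/2}+|W(y)|/K\big).$$
If $|W(y)|>K/2$, this bound is trivial. Khintchine's inequality now yields $\|\Gamma\|_p\le C\sqrt{p/K}$ for $p\ge2$.

For independent noises $\omega,\omega'$, put
$$\rho(y)=\mathbb E\,\psi(x,\omega)\psi(xy,\omega')=\chi_A(y)\Gamma(y)-c_r^2 .$$
Since $c_r^2=\mathbb E\chi_A\Gamma$, we conclude that
$$\mathbb E\rho=0,\qquad c_r^2\le CK^{-1/2},\qquad\|\rho\|_p\le C\sqrt{p/K}.\tag{8}$$

**Step 2: a martingale.** Let $I=\{i_1,\dots,i_k\}$, and relabel the other spins $1,\dots,N-k$. Each $Y_{i_a}$ contains $O(N^{n-2})$ terms for which $U$ meets $I$. By Lemma 10 it is overwhelming that they sum to $O(\ell^{n-1}N^{-1/2})$.

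The remaining part of $(-Y_{i_a})_{a\le k}$ is $\sum_j\Delta_j$, where
$$\Delta_{j,a}=-\frac{s_j}{\sqrt{vD}}\sum_{V\subseteq[j-1],\ |V|=n-2}s_V\,\psi(x_{i_a}x_jx_V,\ \omega_{V\cup\{j,i_a\}}).$$
Reveal the $x_i$, $i\in I$, first. At step $j$ reveal $x_j$ and the noises occurring in $\Delta_j$. The $\Delta_j$ are then martingale differences.

Put $w_j=\binom{j-1}{n-2}/D$, so that $w_j\le C/N$ and $\sum_jw_j=1-O(1/N)$. The conditional covariance matrix $\Sigma_j$ of $\Delta_j$ has entries
$$(\Sigma_j)_{ab}=\mathbf 1_{a=b}\,w_j\Big(1-\frac{c_r^2}v\Big)+\frac1{vD}\sum_{V,V':\ (a,V)\ne(b,V')}s_{V\triangle V'}\,\rho(x_{i_a}x_{i_b}x_{V\triangle V'}).$$

Group the last sum by the size $2d$ of $V\triangle V'$. Each symmetric difference of this size occurs $O(N^{n-2-d})$ times, and there are at most $N^{2d}$ of them. For $d\ge1$, Lemma 10 bounds the $L^p$ norm of the group by $Cp^dN^{n-2}\|\rho\|_p$. For $d=0$ we have $a\ne b$, so $x_{i_a}x_{i_b}$ is uniform and the same bound holds. Using (8), and Lemma 10 once more,
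$$\|\Sigma_j-w_j\mathrm{Id}\|_p\le\frac{Cp^{n-3/2}}{N\sqrt K},\qquad\|\Delta_j\|_p\le\frac{Cp^{(n-2)/2}}{\sqrt N}.$$
For $n=2$ the second bound is immediate. Set $\alpha=\ell^nN^{-1/2}$ and $\beta=\ell^{2n}N^{-\varepsilon/2}$. It is overwhelming that $|\Delta_j|\le\alpha$ and $|\Sigma_j-w_j\mathrm{Id}|\le\beta/N$ for all $j$.

**Step 3: truncation.** Call step $j$ good if the covariance bound holds and the conditional probability of $|\Delta_j|>\alpha$ is at most $e^{-\ell^2/2}$. Goodness is determined before step $j$. By Markov's inequality, it is overwhelming that all steps are good.

At a good step, let $\Delta_j'$ be $\Delta_j\mathbf 1_{|\Delta_j|\le\alpha}$ minus its conditional mean. At any other step, let $\Delta_j'$ be $\sqrt{w_j}$ times a vector of fresh independent signs.

We always have $|\Delta_j|\le N^n$ for large $N$, so truncation at a good step changes the first two conditional moments by less than any power of $N$. Thus the $\Delta_j'$ are martingale differences that always satisfy
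$$|\Delta_j'|\le2\alpha,\qquad|\Sigma_j'-w_j\mathrm{Id}|\le2\beta/N,$$
where $\Sigma'_j$ is their conditional covariance. It is also overwhelming that $|\sum\Delta_j'-\sum\Delta_j|\le1/N$.

Let $B_j=\sum_{l\le j}\Delta_l'$. Expand each conditional exponential moment to second order. The errors total $O(t^2\beta+Nt^3\alpha^3)=o(1)$, so
$$\mathbb E\,e^{t\mathbf 1\cdot B_j}\le2\exp\Big(\frac{kt^2}2\sum_{l\le j}w_l\Big).\tag{9}$$

**Step 4: Gaussian replacement.** We use Lindeberg's method with an exponential weight. Fix a smooth nondecreasing function $u$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let
$$F(y)=\prod_{a\le k}u\big(\ell(y_a-t')\big),\qquad t'\in\{t-2/\ell,\ t+1/\ell\}.$$
Up to an event of negligible probability, the two choices of $F(B_{N-k})$ bound the indicator of the desired event from above and below. This holds for both weak and strict inequalities.

The function $F$ vanishes unless all $y_a\ge t-2/\ell$. Its derivatives of order $b\le3$ are therefore bounded by $C\ell^be^{t\mathbf 1\cdot y-kt^2}$.

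Take independent $G_j\sim N(0,w_j\mathrm{Id})$, and set $F_j(y)=\mathbb EF(y+\sum_{l>j}G_l)$. The derivatives of $F_j$ obey the same bound multiplied by $\exp(\frac{kt^2}2\sum_{l>j}w_l)$. We have
$$\mathbb EF(B_{N-k})-\mathbb EF\Big(\sum_jG_j\Big)=\sum_j\mathbb E\big[F_j(B_{j-1}+\Delta_j')-F_j(B_{j-1}+G_j)\big].$$
Expand each summand around $B_{j-1}$. The linear terms have mean zero. By (9), the quadratic terms differ by at most $C\ell^2(\beta/N)e^{-kt^2/2}$. The remainders are at most $C\ell^3\alpha^3e^{-kt^2/2}$, using $t\alpha=o(1)$ and $\mathbb E|G_j|^3e^{t\sqrt k|G_j|}=O(N^{-3/2})$.

The total error is thus
$$O(\ell^2\beta+\ell^3N\alpha^3)\,e^{-kt^2/2}=o\big(\Phi(-t)^k\big),$$
because $\Phi(-t)\ge ce^{-t^2/2}/(1+t)$.

Shifting $t$ by $O(1/\ell)$ and the variance by $O(1/N)$ changes $\Phi(-t)$ by a factor $1+o(1)$. Hence $\mathbb EF(\sum G_j)=(1+o(1))\Phi(-t)^k$. The discarded events are negligible because $\Phi(-t)^k\ge N^{-C}$. ∎

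### A.3 Proof of Theorem 1

Suppose first that $z_r\le2\sqrt{n\ell}$. Equation (7) and Lemma 11 give, for every fixed $k$,
$$\mathbb P(X_{i_1}\le0,\dots,X_{i_k}\le0)=(1+o(1))\,\Phi(-z_r)^k,\tag{10}$$
and likewise with strict inequalities. Let $Z$ count the spins with $X_i\le0$.

The cases $k=1,2$ show that $Z/N-\Phi(-z_r)\to0$ in $L^2$, and that the expected fraction of zero fields vanishes. Since $1-2\Phi(-z)=\operatorname{erf}(z/\sqrt2)$, this proves (a).

For (b), pass to a subsequence on which $N\Phi(-z_r)\to\Lambda\in[0,\infty]$. If $\Lambda$ is finite, (10) shows that the factorial moments of $Z$ tend to $\Lambda^k$. Thus $Z$ is asymptotically Poisson. If $\Lambda=\infty$, then $\operatorname{Var}Z=o((\mathbb EZ)^2)$, so $\mathbb P(Z=0)\to0$.

Part (c) follows from (10) with $k=1$ and a union bound.

Suppose instead that $z_r>2\sqrt{n\ell}$. Equation (7) and Lemma 11 with $t=\sqrt{3n\ell}$ give $\mathbb P(X_i\le0)=O(N^{-3n/2})$. By (2), $\binom Kr\le D/z_r^2\le D$. A union bound over at most $ND\le N^n$ pairs $(i,A)$ proves all three statements. ∎

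## Appendix B Details of the energy bound

Let $h=\sum_{A\notin\mathcal A}c_{|A|}\chi_A$. The expression inside the absolute value in Theorem 7 is
$$\sum_S\big(J_S-g(x_S)\big)\sigma_S+\sum_Sh(x_S)\sigma_S.\tag{11}$$
At $\sigma=\xi^A$, with $A\notin\mathcal A$, its expectation is $c_{|A|}\binom Nn$. This proves the lower bound.

Given the patterns, the first sum in (11) has independent, bounded, centered terms. Hoeffding's inequality and a union bound over $\sigma$ show that its expected maximum absolute value is $O(N^{(n+1)/2})$.

For the second sum, color the spins independently and uniformly with $n$ colors. Each $S$ receives all the colors with probability $n!/n^n$. By convexity it suffices to fix color classes $I_1,\dots,I_n$ and bound the sum over $I_1\times\dots\times I_n$.

We use the standard symmetrization and contraction inequalities [17, chapters 4 and 6] in the following form. For a bounded class of real functions $F$, at most $N$ independent uniform points $x_i$, and independent signs $\epsilon_i$,
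$$\mathbb E\sup_F\sum_i|F(x_i)|\le N\sup_F\|F\|_2+2\,\mathbb E\sup_F\sum_i\epsilon_iF(x_i).\tag{12}$$

**One color class.** Put $p=2(n-1)$, with conjugate exponent $p'\le2$. Let $w_A$ be the squared Fourier coefficients of $h$. Then $\sum_Aw_A\le1$ and $w_A\le\lambda^2$. Define
$$\Theta_l=\max_\sigma\Big(\sum_Aw_A\Big|\sum_{i\in I_l}\sigma_i\chi_A(x_i)\Big|^p\Big)^{1/p}.$$
By duality, $\Theta_l=\sup_u\sum_{i\in I_l}|F_u(x_i)|$, where $F_u=\sum_Aw_Au_A\chi_A$ and $\sum_Aw_A|u_A|^{p'}\le1$. Since $p'\le2$,
$$\|F_u\|_2\le\Big(\sum_A|w_Au_A|^{p'}\Big)^{1/p'}\le\lambda^{2/p}.$$
Duality and Khintchine's inequality bound the last expectation in (12) by $\sqrt{pN}$. Hence
$$\mathbb E\Theta_l\le N\lambda^{1/(n-1)}+2\sqrt{pN}.\tag{13}$$

**Removing one maximum at a time.** For $0\le k\le n$ let
$$Q_k=\mathbb E\max_\sigma\sum_{i_1\in I_1,\dots,i_n\in I_n}h(x_{i_1}\cdots x_{i_n})\,\sigma_{i_1}\cdots\sigma_{i_k}\,\epsilon_{i_{k+1}}\cdots\epsilon_{i_n}.$$
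Then $Q_0=0$. The quantity we need is $Q_n$, since flipping a whole color class reverses the sign of the sum.

Maximizing over the spins in $I_k$ produces $\sum_{i\in I_k}|F(x_i)|$. Here $F$ depends only on the other classes, and its Fourier coefficients are
$$\widehat F(A)=\widehat h(A)\prod_{l\ne k}\ \sum_{i\in I_l}\tau_i\chi_A(x_i),$$
with $\tau=\sigma$ for $l<k$ and $\tau=\epsilon$ for $l>k$. Parseval's identity and Hölder's inequality give $\|F\|_2\le\prod_{l\ne k}\Theta_l$.

Apply (12) conditionally on the other classes. Its last expectation becomes $Q_{k-1}$. The $\Theta_l$ are independent, so (13) yields
$$Q_k\le N\big(N\lambda^{1/(n-1)}+2\sqrt{pN}\big)^{n-1}+2Q_{k-1}.$$
Iterating $n$ times gives $Q_n\le C_n(\lambda N^n+N^{(n+1)/2})$. ∎
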